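# Universal approximation by complex-valued neural networks with singular or discontinuous activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voigtlaender characterized the activation functions $\sigma:\mathbb C\to\mathbb C$ for which complex-valued networks of fixed depth are universal. He assumed local boundedness and, in the necessary condition for deep networks, continuity. We extend the characterization beyond both assumptions, for uniform and for $L^p$ approximation. For shallow networks we allow isolated singularities of arbitrary growth and obtain an exact criterion in terms of their principal parts. For deep networks we show that the holomorphic obstruction survives arbitrary changes on null sets, and also survives singularities on removable sets. The polynomial obstruction behaves differently. If $\sigma$ is almost everywhere a polynomial, we determine the exact depth at which universality begins from the restrictions of $\sigma$ to polynomial curves. In the uniform norm this requires a regularity condition on these restrictions, which cannot be omitted. Every threshold depth $2,3,\dots,\infty$ occurs.

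## 1 Introduction

A complex-valued neural network alternates complex-affine maps with componentwise applications of an activation function $\sigma:\mathbb C\to\mathbb C$. Let $\mathcal{NN}^d_{\sigma,0}$ be the space of complex-affine functions on $\mathbb C^d$. The functions computed with $L$ hidden layers of arbitrary width form the space

$$
\mathcal{NN}^d_{\sigma,L}=\operatorname{span}_{\mathbb C}\big\{1,\ \sigma\circ\Psi:\ \Psi\in\mathcal{NN}^d_{\sigma,L-1}\big\}.
$$

For $1\le p<\infty$, let $\|f\|_{p,K}$ be the $L^p$ norm on $K$. Put $\|f\|_{\infty,K}=\sup_K|f|$, with no null sets ignored. We call a network class **$p$-universal** if it approximates every continuous function arbitrarily well in $\|\cdot\|_{p,K}$, for every compact $K$. The case $p=\infty$ is the usual universal approximation property. Whenever $p<\infty$, we assume that $\sigma$ is Borel measurable.

For real networks, polynomials are essentially the only activations that fail to be universal [6]. The complex case was studied by Voigtlaender [11] in the class $\mathcal M$ of locally bounded functions that are continuous outside a closed null set. For $\sigma\in\mathcal M$ and $p=\infty$, he proved the following.

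- Shallow networks are universal exactly when $\sigma$ is not almost everywhere (a.e.) equal to a polyharmonic function [11, Theorem 1.3].
- Networks with $L\ge2$ are universal unless $\sigma$ is a.e. a polynomial in $z,\bar z$, an entire function, or the conjugate of one. In these three cases universality fails, *provided $\sigma$ is continuous* [11, Theorem 1.4].

Two questions are explicitly left open in [11]. The first concerns activations that are not locally bounded: the theory does not decide whether $\arctan$ and $\operatorname{arctanh}$ are universal. The second asks what can replace continuity in the converse for deep networks. Some condition is needed, because [11, Example 4.13] changes $\operatorname{Re}z$ on a half-line and obtains universality for all $L\ge2$.

We address both questions. The following special cases indicate what happens.

**Proposition 1.1.** *Let $d,L\in\mathbb N$. Assign arbitrary values at poles and branch points.*

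*a) For the principal branches of $\log$, $\arctan$ and $\operatorname{arctanh}$, the class $\mathcal{NN}^d_{\sigma,L}$ is $\infty$-universal.*

*b) For $\tan$ and $\tanh$, it is $p$-universal if and only if $p<2$.*

*c) For each $L_0\ge2$ there is a semialgebraic $\sigma\in\mathcal M$ for which it is $p$-universal if and only if $L\ge L_0$, for every $p\in[1,\infty]$.*

*Proof.* The functions in a) are locally bounded away from their branch points and jump across their cuts, so Theorems 1.2a) and 1.3a) apply. Part b) follows from Theorems 1.2b) and 1.3b). Part c) is Example 4.6. ∎

### 1.1 The results in a nutshell

Let $S\subset\mathbb C$ be a closed null set. We call $\sigma$ **$p$-regular off $S$** if it is locally bounded on $\mathbb C\setminus S$ and is

- Borel measurable, if $p<\infty$;
- continuous at almost every point, if $p=\infty$.

No growth condition is imposed near $S$. Every $\sigma\in\mathcal M$ is $\infty$-regular off the empty set. A smooth function $g$ is *polyharmonic* on an open set if $\Delta^mg=0$ there for some $m\in\mathbb N$.

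To describe isolated singularities, define for $(a,b)\in\mathbb Z^2$ and $z\ne0$

$$
e_{a,b}(z)=\begin{cases}z^a\bar z^b,&\min\{a,b\}<0,\\ z^a\bar z^b\log|z|,&a,b\ge0.\end{cases}
$$

If $g$ is polyharmonic on a punctured disc around $s$, then for each $k\in\mathbb Z$

$$
\frac1{2\pi}\int_0^{2\pi}g(s+e^{i\theta}z)\,e^{-ik\theta}\,d\theta=\text{polynomial}+\sum_{a-b=k}c_s(a,b)\,e_{a,b}(z).\tag{1.1}
$$

The sum is finite and its coefficients are unique (Lemma 2.1). We call the array $c_s$ the **principal part** of $g$ at $s$. The singularity has *finite order* if $g(s+z)=O(|z|^{-N})$ for some $N\ge0$.

Let $I_p$ be the set of indices for which $e_{a,b}$ has finite $p$-norm near $0$:

$$
I_p=\begin{cases}\{a+b\ge-1\},&1\le p<2,\\ \{a+b\ge0\},&2\le p<\infty,\\ \{a+b\ge0\}\setminus\{(0,0)\},&p=\infty.\end{cases}
$$

**Theorem 1.2.** *Let $d\in\mathbb N$ and $1\le p\le\infty$. Let $\sigma$ be $p$-regular off a closed discrete set $S$.*

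*a) If $\sigma$ is not a.e. equal to a polyharmonic function on $\mathbb C\setminus S$, then $\mathcal{NN}^d_{\sigma,1}$ is $p$-universal.*

*b) Suppose $\sigma=g$ a.e., with $g$ polyharmonic on $\mathbb C\setminus S$. If $p=\infty$, suppose also that $\sigma-g$ is bounded near each point of $S$. Then $\mathcal{NN}^d_{\sigma,1}$ is $p$-universal if and only if*

$$
\mathcal C_g=\operatorname{span}\Big\{\big(w^a\bar w^b\,c_s(a,b)\big)_{a,b}:\ s\in S,\ w\ne0\Big\}
$$

*contains a nonzero array supported in $I_p$. When all singularities have finite order, this holds if and only if $c_s(a,b)\neq0$ for some $s\in S$ and $(a,b)\in I_p$.*

*Remark.* Taking $S=\varnothing$ and $p=\infty$ recovers [11, Theorem 1.3]. The activation $\log|z|$ gives $p$-universal shallow networks exactly for $p<\infty$.

For singularities of infinite order, cancellation matters. The activation $\sin(1/z)+\bar z/z$ gives $\infty$-universal shallow networks, as one sees by adding the arrays for $w=\pm1$. The activation $e^{1/z}+\bar z/z$ does not: for distinct $w_j$, the equations $\sum_j\alpha_jw_j^{-n}=0$, $n\ge1$, force all $\alpha_j=0$.

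A closed null set $S$ is **$p$-removable** if, for every open $\Omega$, each function in $L^p_{\rm loc}(\Omega)$ that is holomorphic on $\Omega\setminus S$ extends holomorphically to $\Omega$. Closed discrete sets are $p$-removable for $p\ge2$. Closed sets of zero length are $\infty$-removable by Painlevé's theorem [10, Chapter 1].

**Theorem 1.3.** *Let $d\in\mathbb N$ and $1\le p\le\infty$. Let $S$ be a closed null set with connected complement.*

*a) Let $\sigma$ be $p$-regular off $S$. Suppose it is not a.e. equal to a polynomial in $z,\bar z$, nor to a holomorphic or antiholomorphic function on $\mathbb C\setminus S$. Then $\mathcal{NN}^d_{\sigma,L}$ is $p$-universal for all $L\ge2$.*

*b) Suppose that $\sigma$ or $\bar\sigma$ is a.e. equal to a holomorphic function $g$ on $\mathbb C\setminus S$.*

- *If $S=\varnothing$, or if $p\ge2$ and $S$ is $p$-removable, then $\mathcal{NN}^d_{\sigma,L}$ is not $p$-universal for any $L$.*
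- *If $p<2$ and $g$ has a pole, then $\mathcal{NN}^d_{\sigma,L}$ is $p$-universal for all $L\ge2$.*

*Remark.* Part b) requires neither continuity nor local boundedness of $\sigma$. Its removability hypothesis is sharp: for every closed null set that is not $p$-removable, some activation holomorphic off that set is $p$-universal (Example 4.5).

It remains to treat the case $\sigma=P$ a.e., where $P$ is a polynomial in $z,\bar z$ that is neither holomorphic nor antiholomorphic.

A **trace** of $\sigma$ is a function $\sigma\circ\gamma:\mathbb R\to\mathbb C$ with $\gamma\in\mathbb C[t]$ nonconstant. For $\tau:\mathbb R\to\mathbb C$, let $\deg\tau$ be the least $n\ge0$ such that $\tau$ is a.e. a polynomial of degree at most $n$. Put $\deg\tau=\infty$ if there is no such $n$. Define

$$
\delta(r)=\sup\{\deg(\sigma\circ\gamma):\ 1\le\deg\gamma\le r\},\qquad r\in\mathbb N.
$$

We always have $\delta(1)\ge\deg P$. To see this, apply Fubini's theorem to the lines in a direction on which the top-degree part of $P$ does not vanish.

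The **diagram** of a polynomial $q$ is $\Lambda(q)=\{(a,b)\in\mathbb N_0^2:\partial^a\bar\partial^bq\not\equiv0\}$. For $\Lambda\subset\mathbb N_0^2$ we write

- $\mathcal P(\Lambda)=\operatorname{span}\{z^a\bar z^b:(a,b)\in\Lambda\}$;
- $\Lambda^*=\{(b,a):(a,b)\in\Lambda\}$;
- $a\Lambda$ for the $a$-fold sumset, with $0\Lambda=\{(0,0)\}$.

Set $\Lambda_1=\Lambda(P)$ and

$$
\Lambda_{k+1}=\bigcup_{(a,b)\in\Lambda_1}\big(a\Lambda_k+b\Lambda_k^*\big)\ \cup\bigcup_{(u,r):\ \Lambda(u^r)\subset\Lambda_k}\Lambda\big(u^{\delta(r)}\big).\tag{1.2}
$$

Here $r\in\mathbb N$, $u$ ranges over nonconstant real-valued polynomials on $\mathbb C$, and $\Lambda(u^\infty):=\mathbb N_0^2$.

If $\Lambda_k$ is finite, then $r\deg u$ is bounded in the second union. Hence every $\Lambda_k$ is finite or equal to $\mathbb N_0^2$. Let $L(\sigma)\in\{2,3,\dots,\infty\}$ be the least $k$ with $\Lambda_k=\mathbb N_0^2$. It depends only on $\Lambda(P)$ and on the sequence $\delta$.

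**Theorem 1.4.** *Let $\sigma=P$ a.e. as above, and let $d,L\in\mathbb N$.*

*a) If $L<L(\sigma)$, then $\mathcal{NN}^1_{\sigma,L}=\mathcal P(\Lambda_L)$ modulo equality a.e., and $\mathcal{NN}^d_{\sigma,L}$ is not $p$-universal for any $p$.*

*b) If $L\ge L(\sigma)$, then $\mathcal{NN}^d_{\sigma,L}$ is $p$-universal in each of these cases:*

- *(i) $p<\infty$ and $\sigma$ is $p$-regular off a closed discrete set;*
- *(ii) $p=\infty$, $\sigma\in\mathcal M$, and each trace is continuous outside a closed null subset of $\mathbb R$.*

A scalar recursion captures most of this information. Put $T_n=\{(a,b)\in\mathbb N_0^2:a+b\le n\}$, allowing $n=\infty$, and

$$
\chi(n)=\max_{1\le r\le n}\delta(r)\lfloor n/r\rfloor,\qquad\chi(\infty)=\infty.
$$

Write $\chi^k$ for the $k$-th iterate.

**Corollary 1.5.** *We have $L(\sigma)<\infty$ if and only if $\delta(1)\ge2$ and $\delta(r)=\infty$ for some $r$. In that case $L(\sigma)\in\{\kappa,\kappa+1\}$, where $\kappa$ is the least integer with $\chi^\kappa(1)=\infty$. If $\Lambda(P)=T_n$, then $\Lambda_k=T_{\chi^{k-1}(n)}$ for all $k$.*

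This answers the second question. In the holomorphic and antiholomorphic cases, continuity can simply be dropped. In the polynomial case it can be replaced by the condition

$$
\delta(1)=1\qquad\text{or}\qquad\delta(r)<\infty\ \text{ for all }r.
$$

For locally bounded Borel activations, this condition is necessary and sufficient for the $L^1$ form of the converse proved in [11, Theorem 4.12] to hold at all depths.

*Remark (scope).* For $p<\infty$, the three theorems decide universality at every depth for every Borel activation that is locally bounded apart from isolated singularities of finite order. For $2\le p<\infty$ the order is unrestricted. We leave open deep networks with $p<2$ and a holomorphic or antiholomorphic activation whose singularities are all essential.

For $p=\infty$ and discrete $S$, the classification of $\infty$-regular activations is complete apart from the hypotheses on the exceptional null set in Theorems 1.2b) and 1.4b). Example 4.7 shows that the trace condition cannot be omitted.

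### 1.2 Related work

**Real networks.** Convolving the activation and then differentiating with respect to the weights is the method of Leshno, Lin, Pinkus and Schocken [6]. Hornik treated $L^p$ approximation by duality [3] and showed that hypotheses on one interval suffice [4]. Lemma 4.1 combines these ideas with the Wirtinger calculus argument of [11]. Accordingly, Theorems 1.2a) and 1.3a) are localized forms of known arguments. The main new results are Theorems 1.2b), 1.3b) and 1.4.

**Complex networks.** Kim and Adalı [5] proposed singular activations such as $\tanh$ and $\arctan$. Voigtlaender [11, Proposition 1.1] showed that holomorphic activations with isolated singularities fail for shallow networks in the uniform norm. Theorem 1.3b) extends this to every depth, every $p\ge2$ and every $p$-removable singular set. The idea of using a hidden layer to reach an exceptional null set comes from [11, Example 4.13].

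Later work includes approximation rates for activations that are smooth and non-polyharmonic on some open set [2], deep narrow networks with continuous activations [1], and closures of networks with entire or harmonic activations [7]. These results do not decide the cases above. For instance, $\arctan$ is harmonic wherever it is smooth.

**Function theory and algebra.** Sternfeld and Weit [9] classified the closed subspaces of $C(\mathbb C)$ that are invariant under affine substitutions, including those that are also closed under composition. This is a precursor of the continuous theory. We use the polynomial form of Lüroth's theorem [8] and, in Example 4.5, Vitushkin's localization construction [10, Chapter 1].

### 1.3 Structure of this article

Section 2 collects the tools, and Section 3 outlines the arguments. Section 4 proves sufficiency and necessity, first for shallow and then for deep networks. Four auxiliary lemmas are proved in the appendix.

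### 1.4 Notation

We write $D_\rho=\{|z|<\rho\}$, $D=D_1$ and $\mathcal N_L=\mathcal{NN}^1_{\sigma,L}$. The space $\mathcal N_L$ is invariant under the substitutions $z\mapsto wz+\beta$. A polynomial on $\mathbb C$ always means a polynomial in $z,\bar z$. Its *support* is the set of exponents with nonzero coefficient. Pairs of numbers are ordered componentwise.

## 2 Wirtinger derivatives, principal parts and diagrams

Let $\partial=\frac12(\partial_x-i\partial_y)$ and $\bar\partial=\frac12(\partial_x+i\partial_y)$, so that $\Delta=4\partial\bar\partial$. For $U$ open and $F\in L^1_{\rm loc}(U)$, put

$$
\Lambda_U(F)=\{(a,b)\in\mathbb N_0^2:\ \partial^a\bar\partial^bF\ne0\text{ as a distribution on }U\}.
$$

This set is downward closed. By Weyl's lemma, distributional solutions of $\Delta^mF=0$ are smooth. Consequently, up to equality a.e. on $U$:

- $F$ is polyharmonic if and only if $\Lambda_U(F)\ne\mathbb N_0^2$;
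- $F$ is holomorphic if and only if $(0,1)\notin\Lambda_U(F)$, and antiholomorphic if and only if $(1,0)\notin\Lambda_U(F)$;
- for connected $U$, $F$ is a polynomial if and only if $\Lambda_U(F)$ is finite.

For a polynomial $q$, the diagram $\Lambda(q)$ is the downward closure of its support. The sets $\Lambda_k$ in (1.2) are downward closed.

We often *compare coefficients*: if a finite sum $\sum_jf_j(t)v_j$ lies in a subspace $V$ for all $t$, and the scalar functions $f_j$ are linearly independent, then each $v_j$ lies in $V$. Applied to the Taylor expansion of $q(wz+\beta)$ in $w,\bar w$, this gives

$$
q\in V\ \Longrightarrow\ \mathcal P(\Lambda(q))\subset V\tag{2.1}
$$

for every space $V$ of polynomials that is invariant under invertible complex-affine substitutions.

**Lemma 2.1.** *Let $\Delta^mg=0$ on $D_\rho\setminus\{0\}$.*

*a) The expansion (1.1) exists at $s=0$ and determines $c=c_0$ uniquely. The array $c$ depends linearly on $g$, and for $w\neq0$ the function $g(w\,\cdot)$ has principal part $(w^a\bar w^bc(a,b))_{a,b}$.*

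*b) The function $g$ extends smoothly across $0$ if and only if $c=0$.*

*c) The function $g$ has finite $p$-norm near $0$ if and only if $c$ is supported in $I_p$.*

*d) If the singularity has finite order, then $c$ has finite support.*

**Lemma 2.2.** *Let $q:\mathbb C\to\mathbb C$ be a nonconstant polynomial.*

*a) If its real Jacobian determinant is not identically zero, then preimages of planar null sets under $q$ are null.*

*b) Otherwise $q=\gamma\circ u$, where $\gamma\in\mathbb C[t]$ and $u$ is a real-valued polynomial.*

*Moreover, under any nonconstant real-valued polynomial $u$, preimages of null subsets of $\mathbb R$ are null in $\mathbb C$.*

The next lemma explains why (1.2) involves only the degrees of the traces.

**Lemma 2.3.** *Let $u$ be a nonconstant real-valued polynomial, $r\in\mathbb N$, and $\gamma\in\mathbb C[t]$ with $\deg\gamma\le r$. Then $\Lambda(\gamma\circ u)\subset\Lambda(u^r)$, with equality if $\deg\gamma=r$. Furthermore, $T_r\subset\Lambda(u^r)$.*

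## 3 The main proof ideas

### 3.1 The case of shallow networks

**Proving sufficiency.** With small weights, a neuron sees only a small open set. It is therefore enough to find one network that is non-polyharmonic and has finite $p$-norm on some open set. Near a singularity, such a network may be obtained by combining rotated and dilated copies of $\sigma$ so that the terms outside $I_p$ cancel.

**Proving necessity.** Every principal part of a shallow network lies in $\mathcal C_g$. If this space has no nonzero element supported in $I_p$, then a network of finite $p$-norm has only removable singularities. It is then polyharmonic of a fixed order.

### 3.2 The case of deep networks

**Holomorphic activations.** A nonconstant holomorphic map is locally invertible outside a discrete set. It pulls back null sets to null sets and removable sets to removable sets. Thus no later layer can make use of the exceptional values of $\sigma$.

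**Polynomial activations.** A nonconstant polynomial can send the whole plane into a null set, but only by factoring as $\gamma\circ u$. The next neuron then computes a trace of $\sigma$ composed with $u$. The two unions in (1.2) record the nondegenerate and the degenerate inputs of a neuron. Universality begins one layer after the curves within reach first carry traces of unbounded or infinite degree.

## 4 Proofs

By Lemma A.1, $p$-universality does not depend on the input dimension. We take $d=1$ throughout.

### 4.1 Sufficiency for shallow networks

Call $F$ **$p$-admissible on $U$** if it is Borel and belongs to $L^p_{\rm loc}(U)$ when $p<\infty$, and if it is locally bounded and a.e. continuous on $U$ when $p=\infty$.

**Lemma 4.1.** *Let $F$ be $p$-admissible on an open set $U$, let $(a,b)\in\Lambda_U(F)$, and let $K$ be compact. Let $X$ be the span of $1$ and the functions $z\mapsto F(wz+\beta)$ with $wK+\beta\subset U$. Then $z^a\bar z^b$ lies in the closure of $X$ for $\|\cdot\|_{p,K}$.*

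*If $p<\infty$ and $F$ is locally bounded on $U$, the same holds in $L^p(\mu)$ for every finite Borel measure $\mu$ on $K$.*

*Proof.* Choose $\varphi\in C_c^\infty(U)$ with $\int F\,\partial^a\bar\partial^b\varphi\ne0$, and $\rho>0$ with $H:=\operatorname{supp}\varphi+\overline{D_\rho}\subset U$. The function

$$
G(\zeta)=\int F(\zeta+y)\varphi(y)\,dy
$$

is smooth on $D_\rho$, and $\partial^a\bar\partial^bG(0)\neq0$. We claim that $G(w\,\cdot)\in\overline X$ whenever $wK\subset D_\rho$. For $w=0$ this is clear.

**Step 1** *(The claim for $p=\infty$).* Let $\eta>0$. The points of $H$ at which $F$ has oscillation at least $\eta$ form a compact null set. Enclose it in an open set $O$ of measure less than $\eta$. By the Lebesgue number lemma, there is $h>0$ such that, for every subset of $H$ of diameter less than $h$, either the subset lies in $O$ or $F$ varies by at most $\eta$ on it.

Partition $\operatorname{supp}\varphi$ into finitely many Borel sets $A_j$ of diameter less than $h$, and choose $y_j\in A_j$. For $\zeta\in D_\rho$, the sets $\zeta+A_j$ contained in $O$ have total measure less than $\eta$. Hence

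$$
\Big|G(\zeta)-\sum_jF(\zeta+y_j)\int_{A_j}\varphi\Big|\le\eta\|\varphi\|_{L^1}+2\eta\|\varphi\|_{L^\infty}\sup_H|F|.
$$

Substituting $\zeta=wz$ proves the claim.

**Step 2** *(The claim for $p<\infty$).* For the first assertion, let $\mu$ be Lebesgue measure on $K$. In either setting, for fixed $w\ne0$, the functions $F(w\,\cdot+y)$ with $y\in\operatorname{supp}\varphi$ form a bounded subset of $L^p(\mu)$. By Fubini's theorem, any element of $L^{p'}(\mu)$ that annihilates them also annihilates $G(w\,\cdot)$. The Hahn–Banach theorem gives the claim.

**Step 3** *(Differentiation).* The map $w\mapsto G(w\,\cdot)$ is smooth from a neighbourhood of $0$ into $C(K)$. It takes values in the closed subspace of continuous functions that belong to $\overline X$, so its derivatives do too. Finally,

$$
\partial_w^a\bar\partial_w^b\big|_{w=0}G(wz)=z^a\bar z^b\,\partial^a\bar\partial^bG(0).\qquad∎
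$$

Affine invariance of $\mathcal N_L$ and the Stone–Weierstrass theorem now give a sufficient condition.

**Corollary 4.2.** *Suppose that, for each $(a,b)\ne(0,0)$, some $F\in\mathcal N_L$ is $p$-admissible on an open set $U$ with $(a,b)\in\Lambda_U(F)$. Then $\mathcal N_L$ is $p$-universal. In particular, it suffices that one network is $p$-admissible on some $U$ and is not a.e. polyharmonic there.*

*Proof of sufficiency in Theorem 1.2.* For a), apply Corollary 4.2 with $F=\sigma$ and $U=\mathbb C\setminus S$.

For b), suppose the array $\sum_j\alpha_jw_j^a\bar w_j^b\,c_{s_j}(a,b)$ is nonzero and supported in $I_p$. It is the principal part at $0$ of

$$
G(z)=\sum_j\alpha_j\,g(s_j+w_jz).
$$

By Lemma 2.1, $G$ has finite $p$-norm near $0$ and has no smooth extension across $0$.

The network $F(z)=\sum_j\alpha_j\sigma(s_j+w_jz)$ equals $G$ a.e. It is $p$-admissible on a small disc around $0$; for $p=\infty$ this uses the boundedness of $\sigma-g$. It is not a.e. equal to a smooth function on that disc, so Corollary 4.2 applies. ∎

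### 4.2 Necessity for shallow networks

**Lemma 4.3.** *Suppose there is $m$ such that every $\Phi\in\mathcal N_L$ with $\|\Phi\|_{p,D}<\infty$ agrees a.e. on $D$ with a smooth solution of $\Delta^mh=0$ on $D$. Then $\mathcal N_L$ is not $p$-universal.*

*Proof.* Take $\varphi\in C_c^\infty(D)$ with $\int\varphi=1$. The functional $f\mapsto\int f\,\Delta^m\varphi$ is continuous for $\|\cdot\|_{p,D}$ and vanishes on all such $\Phi$. Its value on $|z|^{2m}$ is $4^m(m!)^2\ne0$. ∎

*Proof of necessity in Theorem 1.2b).* Let $\Delta^mg=0$, and suppose $\mathcal C_g$ has no nonzero element supported in $I_p$. Every $\Phi\in\mathcal N_1$ agrees a.e. with a function

$$
G(z)=\alpha_0+\sum_j\alpha_j\,g(w_jz+\beta_j),\qquad w_j\ne0.
$$

It satisfies $\Delta^mG=0$ outside a closed discrete set $Z$.

Assume $\|\Phi\|_{p,D}<\infty$ and let $z_0\in Z\cap D$. By Lemma 2.1a) and b), the principal part of $G$ at $z_0$ belongs to $\mathcal C_g$. By part c), it is supported in $I_p$, so it vanishes. Thus $G$ extends smoothly to $D$, and Lemma 4.3 applies.

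It remains to prove the last sentence of the theorem. Suppose all singularities have finite order, so that each $c_s$ has finite support. The functions $w^a\bar w^b$ are distinct characters of $\mathbb C\setminus\{0\}$ and hence linearly independent. Comparing coefficients shows that $\mathcal C_g$ is spanned by the unit arrays at those $(a,b)$ for which some $c_s(a,b)\ne0$. The stated equivalence follows. ∎

### 4.3 Sufficiency for deep networks

*Proof of Theorem 1.3a).* Put $\Lambda=\Lambda_{\mathbb C\setminus S}(\sigma)$. By Section 2, $\Lambda$ contains $(1,0)$ and $(0,1)$. It is infinite and downward closed, so for each $n$ it contains a pair with $a+b=n$.

Let $W_L^q$ be the space of continuous functions that, on each compact $K$, are $\|\cdot\|_{q,K}$-limits of networks in $\mathcal N_L$ bounded on $K$. Put $W_L=W_L^\infty$ if $p=\infty$, and $W_L=\bigcap_{q<\infty}W^q_L$ otherwise. We claim that

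$$
f\in W_L,\quad(a,b)\in\Lambda\quad\Longrightarrow\quad f^a\bar f^{\,b}\in W_{L+1}.\tag{4.1}
$$

We may assume $n=a+b\ge1$. Fix $K$ and an exponent $q$, which is infinite if $p=\infty$ and finite otherwise. If $\Psi_j\to f$ in $\|\cdot\|_{nq,K}$, then Hölder's inequality gives $\Psi_j^a\bar\Psi_j^b\to f^a\bar f^{\,b}$ in $\|\cdot\|_{q,K}$. It therefore suffices to approximate $\Psi^a\bar\Psi^b$ for one $\Psi\in\mathcal N_L$ bounded on $K$.

Apply Lemma 4.1 to $F=\sigma$, $U=\mathbb C\setminus S$ and the closure $K'$ of $\Psi(K)$. For $q<\infty$, let $\mu$ be the image under $\Psi$ of Lebesgue measure on $K$. The approximants are bounded on $K'$, and their compositions with $\Psi$ lie in $\mathcal N_{L+1}$. This proves (4.1).

Since $wz\in W_0$, (4.1) gives $wz+\bar w\bar z\in W_1$. This function is real-valued, so (4.1) gives $(wz+\bar w\bar z)^n\in W_2$ for all $n$ and $w$. Comparing coefficients, $W_2$ contains all monomials. Finally, (4.1) with $(a,b)=(1,0)$ gives $W_L\subset W_{L+1}$. ∎

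For Theorem 1.3b) we first reduce to holomorphic activations. If $\sigma=g$ a.e., put $\widetilde{\mathcal N}_j=\mathcal N_j$ and $\sigma_j=\sigma$. If instead $\bar\sigma=g$ a.e., put

- $\widetilde{\mathcal N}_j=\{\bar\Phi:\Phi\in\mathcal N_j\}$ and $\sigma_j(z)=\overline{\sigma(z)}$ for odd $j$;
- $\widetilde{\mathcal N}_j=\mathcal N_j$ and $\sigma_j(z)=\sigma(\bar z)$ for even $j$.

In both cases

$$
\widetilde{\mathcal N}_j=\operatorname{span}\{1,\ \sigma_j\circ\Psi:\ \Psi\in\widetilde{\mathcal N}_{j-1}\}.\tag{4.2}
$$

Here $\sigma_j=g_j$ a.e., where $g_j(z)$ is $g(z)$ or $\overline{g(\bar z)}$. Thus $g_j$ is holomorphic off a set $S_j$, which is $S$ or its reflection. Conjugation does not affect universality, so we may work with $\widetilde{\mathcal N}_L$.

*Proof of the positive assertion in Theorem 1.3b).* Let $g$ have a pole of order $n$. Then so does each $g_j$. We claim that, for each $j\ge1$, the space $\widetilde{\mathcal N}_j$ contains functions that agree a.e. near $0$ with holomorphic functions

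$$
h_j(z)=z+O(z^2),\qquad k_j(z)=z^n+O(z^{n+1}).
$$

Start with $h_0(z)=z$. Choose $\beta$ close to the pole of $g_j$, so that $g_j'(\beta),\dots,g_j^{(n)}(\beta)$ are all nonzero. By the Vandermonde determinant, combinations of $1$ and $g_j(\beta+\ell z)$, $1\le\ell\le n$, realize every holomorphic Taylor polynomial of degree at most $n$. Choose combinations realizing $z$ and $z^n$, and compose them with $h_{j-1}$. Since $h_{j-1}$ is biholomorphic near $0$, this composition respects equality a.e. The claim follows by induction.

Let $s$ be the pole of $g_L$, and put $h=h_{L-1}$ and $k=k_{L-1}$. Both $h$ and $h+k$ have a simple zero at $0$. Hence some network in $\widetilde{\mathcal N}_L$ agrees a.e. near $0$ with

$$
g_L(s+h+k)-g_L(s+h).
$$

For $1\le\nu\le n$, the function

$$
(h+k)^{-\nu}-h^{-\nu}=h^{-\nu}\big((1+k/h)^{-\nu}-1\big)
$$

has order exactly $n-1-\nu$ at $0$. The network therefore has a simple pole at $0$. For $p<2$ it is $p$-admissible near $0$ and is not a.e. smooth there. Corollary 4.2 applies. ∎

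We turn to Theorem 1.4. Write $f\simeq h$ if $f=h$ outside a null set. When proving case b)(ii), we instead require equality outside a *closed* null set.

In either interpretation $\sigma\simeq P$, and every trace of finite degree is $\simeq$ a polynomial. For case (ii), this holds because a function that is a.e. equal to a polynomial agrees with it at every point of continuity. Lemma 2.2 is also compatible with both interpretations, since polynomials are continuous.

Let $V_k$ be the space of polynomials $q$ such that $q\simeq\Phi$ for some $\Phi\in\mathcal N_k$. It contains the constants and satisfies (2.1).

**Lemma 4.4.** *We have $V_k\subset V_{k+1}$ for all $k\ge0$, and $\mathcal P(\Lambda_k)\subset V_k$ for $1\le k<L(\sigma)$.*

*Proof.* **Step 1** *(Composition with $\mathcal P(\Lambda_1)$).* Suppose $z\in V_k$, which is true for $k=0$, and let $q\in V_k$. The Jacobian determinant of $q+tz$ at $0$ is $|\partial q(0)+t|^2-|\bar\partial q(0)|^2$. It is nonzero for all large real $t$.

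For these $t$, Lemma 2.2 gives $P\circ(q+tz)\in V_{k+1}$. This expression is a polynomial in $t$, so comparing coefficients gives $P\circ q\in V_{k+1}$.

The polynomials $Q$ such that $Q\circ q\in V_{k+1}$ for all $q\in V_k$ form an affine-invariant space that contains $P$. By (2.1),

$$
q^a\bar q^{\,b}\in V_{k+1}\qquad\text{for all }q\in V_k,\ (a,b)\in\Lambda_1.\tag{4.3}
$$

Taking $(a,b)=(1,0)$ gives $V_k\subset V_{k+1}$. By induction, this inclusion and (4.3) hold for every $k$. Taking $k=0$ and $q=z$ gives $\mathcal P(\Lambda_1)\subset V_1$.

For the remaining steps, assume that $\mathcal P(\Lambda_k)\subset V_k$ and that $\Lambda_{k+1}$ is finite.

**Step 2** *(The first union in (1.2)).* Let $(a,b)\in\Lambda_1$, and let $m_1,\dots,m_{a+b}$ be monomials in $\mathcal P(\Lambda_k)$. Apply (4.3) to $q=\sum_jt_jm_j$ with $t_j\in\mathbb C$. The coefficient of $t_1\cdots t_a\bar t_{a+1}\cdots\bar t_{a+b}$ is

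$$
a!\,b!\,m_1\cdots m_a\,\bar m_{a+1}\cdots\bar m_{a+b}.
$$

Thus $\mathcal P(a\Lambda_k+b\Lambda_k^*)\subset V_{k+1}$.

**Step 3** *(The second union).* Let $\Lambda(u^r)\subset\Lambda_k$. Since $\Lambda_{k+1}$ is finite, so is $\delta(r)$. Choose $\gamma$ of degree at most $r$ with $\sigma\circ\gamma\simeq\pi$, where $\pi$ is a polynomial of degree $\delta(r)$.

Lemma 2.3 gives $\gamma\circ u\in V_k$. Applying $\sigma$ and using Lemma 2.2 gives $\pi\circ u\in V_{k+1}$. By Lemma 2.3 again, $\Lambda(\pi\circ u)=\Lambda(u^{\delta(r)})$. Now (2.1) gives $\mathcal P(\Lambda(u^{\delta(r)}))\subset V_{k+1}$. ∎

*Proof of Theorem 1.4b).* Put $k=L(\sigma)-1$. Since $\Lambda_k$ is finite and $\Lambda_{k+1}$ is not, there are $u,r$ with $\Lambda(u^r)\subset\Lambda_k$ and $\delta(r)=\infty$. Lemmas 2.3 and 4.4 give

$$
\mathcal P(T_r)\subset V_k\subset V_{L-1}.
$$

Fix $n\ge1$, and choose $\gamma$ of degree at most $r$ whose trace $\tau=\sigma\circ\gamma$ has $\deg\tau\ge n$. Since $\gamma(\operatorname{Re}z)\in V_{L-1}$, there is $F\in\mathcal N_L$ with $F\simeq\tau(\operatorname{Re}z)$.

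We next find an open $J\subset\mathbb R$ such that $\tau\in L^\infty_{\rm loc}(J)$ and the distributional derivative $\tau^{(n)}$ is nonzero on $J$. In case (ii), take $J=\mathbb R$.

In case (i), let $S$ be the given discrete set. Then $\gamma^{-1}(S)$ is closed and discrete, and $\tau$ is locally bounded on its complement $J_0$. If $\tau^{(n)}\ne0$ on $J_0$, take $J=J_0$. Otherwise $\tau$ is a.e. a polynomial on each component of $J_0$. It then belongs to $L^\infty_{\rm loc}(\mathbb R)$, and $J=\mathbb R$ works because $\deg\tau\ge n$.

The network $F$ is $p$-admissible on $U=J+i\mathbb R$. In case (i) this is immediate. In case (ii), $F$ is locally bounded because $\sigma$ is, and it is continuous outside a closed null set because $F\simeq\tau(\operatorname{Re}z)$.

For $a+b=n$ we have $\partial^a\bar\partial^bF=2^{-n}\,\tau^{(n)}\otimes1\ne0$ on $U$. Since $n$ was arbitrary, Corollary 4.2 applies. ∎

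### 4.4 Necessity for deep networks

*Proof of the negative assertion in Theorem 1.3b).* Assume first that $p\ge2$ and that $S$ is $p$-removable.

**Step 1** *(Properties of removable sets).* A $p$-removable set has connected complement, since the indicator function of a component must extend to an entire function. The union of two such sets $E_1,E_2$ is $p$-removable: extend first to $\Omega\setminus E_1$, and then to $\Omega$.

Let $E$ be $p$-removable, and let $h$ be holomorphic and nonconstant on $\mathbb C\setminus E$. Its critical set $Z$ is discrete in $\mathbb C\setminus E$, and elsewhere $h$ is locally biholomorphic. In particular, preimages of null sets under $h$ are null. We claim that the closed null set $E'=E\cup h^{-1}(S_j)$ is $p$-removable.

Let $f\in L^p_{\rm loc}(\Omega)$ be holomorphic off $E'$. Near each point of $\Omega\setminus(E\cup Z)$, use $h$ as a coordinate. Removability of $S_j$ then extends $f$ locally. These extensions are compatible, because they are continuous and equal to $f$ a.e. The points of $Z$ are now isolated singularities, which are removable since $p\ge2$. Finally, $f$ extends across $E$.

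**Step 2** *(Induction on the depth).* We show that each $\Phi\in\widetilde{\mathcal N}_j$ agrees a.e. with a function holomorphic off some $p$-removable set. This holds for $j=0$, and it is preserved by linear combinations.

Suppose $\Psi=h$ a.e., with $h$ holomorphic off the $p$-removable set $E$. If $h$ is constant, then $\sigma_j\circ\Psi$ is a.e. constant. Otherwise Step 1 shows that $\sigma_j\circ\Psi=g_j\circ h$ a.e., and this function is holomorphic off $E'$. By (4.2), the induction is complete.

**Step 3** *(Conclusion).* If $\|\Phi\|_{p,D}<\infty$, removability shows that $\Phi$ agrees a.e. on $D$ with a holomorphic function on $D$. Lemma 4.3 applies with $m=1$.

If $S=\varnothing$, Step 2 works with empty exceptional sets throughout. Every network in $\widetilde{\mathcal N}_L$ is then a.e. entire, and the conclusion holds for all $p$. ∎

*Proof of Theorem 1.4a).* By Lemmas 4.3 and 4.4, it suffices to show that every element of $\mathcal N_k$ agrees a.e. with an element of $\mathcal P(\Lambda_k)$, for $1\le k<L(\sigma)$. For $k=1$, each neuron is constant or agrees a.e. with some $P(wz+\beta)\in\mathcal P(\Lambda_1)$.

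Suppose the assertion holds for $k$ and that $\Lambda_{k+1}$ is finite. Let $\Psi\in\mathcal N_k$ agree a.e. with $q\in\mathcal P(\Lambda_k)$. Then $\sigma\circ\Psi=\sigma\circ q$ a.e. Lemma 2.2 leaves three cases.

- If $q$ is constant, so is $\sigma\circ q$.
- If the Jacobian determinant of $q$ is not identically zero, then $\sigma\circ q=P\circ q$ a.e. Expanding $P$ shows that the support of $P\circ q$ lies in the first union in (1.2).
- Otherwise $q=\gamma\circ u$, with $r=\deg\gamma\ge1$ and $u$ nonconstant. Lemma 2.3 gives $\Lambda(u^r)=\Lambda(q)\subset\Lambda_k$. Hence $\delta(r)<\infty$, and $\sigma\circ\gamma=\pi$ a.e. for a polynomial $\pi$ of degree at most $\delta(r)$. It follows that $\sigma\circ q=\pi\circ u$ a.e., and $\Lambda(\pi\circ u)\subset\Lambda(u^{\delta(r)})\subset\Lambda_{k+1}$.

Taking linear combinations completes the induction. ∎

*Proof of Corollary 1.5.* For $n\ge1$ we have

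$$
T_n\subset\Lambda_k\ \Rightarrow\ T_{\chi(n)}\subset\Lambda_{k+1},\qquad\qquad\Lambda_k\subset T_n\ \Rightarrow\ \Lambda_{k+1}\subset T_{\chi(n)}.
$$

Both implications are trivial for $n=\infty$. For finite $n$, the first follows by taking $u=(\operatorname{Re}z)^{\lfloor n/r\rfloor}$ in (1.2). For the second, the first union in (1.2) has total degree at most $n\deg P\le n\delta(1)\le\chi(n)$, and every pair in the second union satisfies $\deg u\le\lfloor n/r\rfloor$.

These implications prove the assertion for $\Lambda(P)=T_n$. In general $T_1\subset\Lambda_1\subset T_{\chi(1)}$, so

$$
T_{\chi^{k-1}(1)}\subset\Lambda_k\subset T_{\chi^k(1)}.
$$

Thus $L(\sigma)$ is finite exactly when $\kappa$ exists, and then $L(\sigma)\in\{\kappa,\kappa+1\}$.

If $\delta(1)=1$, then $\chi(1)=1$. If every $\delta(r)$ is finite, then $\chi$ is finite on $\mathbb N$. In neither case does $\kappa$ exist. In the remaining case, $\chi(n)\ge2n$ for all $n$ and $\chi(n)=\infty$ for large $n$, so $\kappa$ exists. ∎

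We finish with three examples that show the sharpness of the results.

**Example 4.5** *(Removability is necessary).* Let $S$ be a closed null set that is not $p$-removable. Choose $f\in L^p_{\rm loc}(\Omega)$ holomorphic off $S$, and $\varphi\in C_c^\infty(\Omega)$, such that $\varphi\,\bar\partial f\ne0$ as a distribution. Put

$$
\sigma=\varphi f-\frac1{\pi z}*(f\,\bar\partial\varphi)\in L^p_{\rm loc}(\mathbb C).
$$

Then $\bar\partial\sigma=\varphi\,\bar\partial f$. Take the representative that is holomorphic off $S$ and zero on $S$. It is $p$-admissible on $\mathbb C$. It is not a.e. smooth, because $\bar\partial\sigma$ is nonzero and supported on a null set. By Corollary 4.2, $\mathcal N_1$ is $p$-universal.

**Example 4.6** *(Every threshold occurs).* Let $\Gamma_N=\{t+it^N:t>0\}$ and

$$
\sigma(z)=(\operatorname{Re}z)^2+\mathbf 1_{\Gamma_N}(z).
$$

This function is semialgebraic and belongs to $\mathcal M$. Each of its traces has finitely many discontinuities.

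A nonconstant polynomial curve $\gamma$ that meets $\Gamma_N$ for infinitely many parameters satisfies $\operatorname{Im}\gamma=(\operatorname{Re}\gamma)^N$ identically, so $\deg\gamma\ge N$. Hence $\delta(r)=2r$ for $r<N$. The trace along $t+it^N$ has a jump, so $\delta(N)=\infty$.

Thus $\chi(n)=2n$ for $n<N$, and $\chi(n)=\infty$ otherwise. Since $\Lambda_1=T_2$, the choice $N=2^{L_0-1}$ gives $L(\sigma)=L_0$. In contrast, $\operatorname{Re}z+\mathbf 1_{\Gamma_2}(z)$ has $\delta(1)=1$. It is universal at no depth, although $\delta(2)=\infty$.

**Example 4.7** *(The trace condition is needed for $p=\infty$).* Let $G\subset\mathbb R$ be a dense $G_\delta$ set of measure zero, and put $A=(-\infty,0)\setminus G$. Define $\sigma=0$ on $A$ and $\sigma(z)=\operatorname{Re}z$ elsewhere. Then $\sigma\in\mathcal M$ is Borel, and its restriction to $\mathbb R$ equals $\max\{0,t\}$ a.e. Hence $L(\sigma)=2$, and $\mathcal N_L$ is $p$-universal for all $p<\infty$ and $L\ge2$.

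However, $A$ is meagre in $\mathbb R$. If $q:\mathbb C\to\mathbb C$ is real-affine and nonconstant, then $q^{-1}(A)$ is meagre: either it lies in a line, or $q$ is an open map onto $\mathbb R$. By induction, every network agrees with a real-affine function on a comeagre set. Such a set is dense, so every continuous uniform limit of networks on a disc is real-affine. No depth is $\infty$-universal.

## A Postponed proofs

### A.1 Independence of the input dimension

**Lemma A.1.** *The class $\mathcal{NN}^d_{\sigma,L}$ is $p$-universal if and only if $\mathcal N_L$ is.*

*Proof.* Suppose $\mathcal N_L$ is $p$-universal. By the Stone–Weierstrass theorem, the functions $\exp(\operatorname{Re}w^Tz)$, $w\in\mathbb C^d$, span a dense subspace of $C(K)$ for each compact $K\subset\mathbb C^d$. For $w\neq0$, a linear change of variables and Fubini's theorem give

$$
\|h(w^T\cdot)\|_{p,K}\le C\,\|h\|_{p,w^TK},
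$$

with $C$ independent of $h$. For $p=\infty$ this holds with $C=1$. So each of these exponentials is a limit of networks $\Phi(w^Tz)$ with $\Phi\in\mathcal N_L$.

Conversely, approximate $f(z_1)$ on $K\times B$, where $K\subset\mathbb C$ is compact and $B\subset\mathbb C^{d-1}$ is a closed cube of measure one. If the error is less than $\varepsilon$, it is less than $\varepsilon$ on some slice $K\times\{z'\}$. The restriction of the network to that slice belongs to $\mathcal N_L$. ∎

### A.2 Proof of Lemma 2.1

Let $g_k$ denote the left side of (1.1). It satisfies $\Delta^mg_k=0$ and has the form $g_k(re^{i\theta})=h(r)e^{ik\theta}$. With $\Theta=r\,d/dr$, the equation becomes

$$
\prod_{j=0}^{m-1}\big((\Theta-2j)^2-k^2\big)h=0.
$$

Write a candidate exponent as $\lambda=a+b$, where $a-b=k$. The characteristic polynomial is then $4^m\prod_{j<m}(a-j)(b-j)$. Its roots occur when $a$ or $b$ belongs to $\{0,\dots,m-1\}$, and a root is double exactly when both do. Each root contributes the solution $z^a\bar z^b$. A double root also contributes $z^a\bar z^b\log|z|$. This proves (1.1) and shows that

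$$
c(a,b)\ne0\quad\Longrightarrow\quad0\le\max\{a,b\}<m\ \text{ and }\ \Delta^me_{a,b}=0\text{ on }\mathbb C\setminus\{0\}.\tag{A.1}
$$

No nontrivial finite combination of the $e_{a,b}$ with $a-b=k$ extends smoothly across $0$. Indeed, a smooth function of angular frequency $k$ has a Taylor expansion along the positive axis in the powers $r^{|k|},r^{|k|+2},\dots$. But each $e_{a,b}(r)$ is either $r^\lambda$ with $\lambda<|k|$, or $r^\lambda\log r$.

**Ad a).** The preceding observation gives uniqueness, and linearity follows. The transformation rule holds because $e_{a,b}(wz)-w^a\bar w^be_{a,b}(z)$ is a polynomial.

**Ad b).** If $g$ extends smoothly, so does every $g_k$, and therefore $c=0$.

Conversely, if $c=0$, then

$$
g_k(re^{i\theta})=r^{|k|}e^{ik\theta}Q_k(r^2),\qquad\deg Q_k<m.
$$

Fix $m$ distinct radii $r_j\in(\rho/2,\rho)$, and let $M$ bound $|g|$ on the corresponding circles. Then $|Q_k(r_j^2)|\le M(\rho/2)^{-|k|}$. Lagrange interpolation gives $|g_k|\le C\,2^{-|k|}$ on $D_{\rho/4}$, with $C$ independent of $k$.

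The series $\sum_kg_k$ therefore converges uniformly on $D_{\rho/4}$. Its sum is a distributional solution of $\Delta^mf=0$, so it is smooth. It agrees with $g$ away from $0$, because the Fourier coefficients agree on every circle.

**Ad c) and d).** If $g$ has finite $p$-norm near $0$, then so does every $g_k$, by Minkowski's inequality. Likewise, a bound $O(|z|^{-N})$ passes to $g_k$.

In a nonzero sum $\sum_{a-b=k}c(a,b)e_{a,b}$, the term with the least value of $a+b$ dominates all others as $z\to0$. Hence $c$ is supported in $I_p$ in the first case, and in $\{a+b\ge-N\}$ in the second. By (A.1), a lower bound on $a+b$ leaves only finitely many indices. This proves d) and one direction of c).

If $c$ is supported in $I_p$, its support is finite for the same reason. The function $g-\sum c(a,b)e_{a,b}$ is polyharmonic and has zero principal part, so it extends smoothly by b). Thus $g$ has finite $p$-norm near $0$. ∎

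### A.3 Proof of Lemma 2.2

The zero set of a nonzero real polynomial is null. In a), $q$ is therefore a local diffeomorphism outside a closed null set. Similarly, a nonconstant $u$ is a submersion outside a closed null set. The assertions about preimages follow by using countably many coordinate charts.

For b), we use the Gordan–Noether form of Lüroth's theorem [8, Section 1.2]: *if $\mathbb R\subset\mathbb K\subset\mathbb R(x,y)$ is a field of transcendence degree one that contains a nonconstant polynomial, then $\mathbb K=\mathbb R(u)$ for some $u\in\mathbb R[x,y]$.*

By the Jacobian criterion, $\operatorname{Re}q$ and $\operatorname{Im}q$ are algebraically dependent. So the theorem applies to $\mathbb K=\mathbb R(\operatorname{Re}q,\operatorname{Im}q)$.

If $A,B\in\mathbb R[t]$ are coprime and $A(u)/B(u)$ is a polynomial, then Bézout's identity shows that $1/B(u)$ is a polynomial. Hence $B$ is constant. It follows that $\operatorname{Re}q$ and $\operatorname{Im}q$ lie in $\mathbb R[u]$. ∎

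### A.4 Proof of Lemma 2.3

**Step 1** *(Exponents that cannot cancel).* For $\omega\in(0,\infty)^2$, let $u_\omega$ be the sum of the terms of $u$ whose exponents maximize the scalar product with $\omega$. This maximum is positive, since $u$ is nonconstant. Put

$$
A=\bigcup_\omega\operatorname{supp}(u_\omega^r).
$$

If $\deg\gamma=r$, the part of $\gamma\circ u$ of highest $\omega$-weight is a nonzero multiple of $u_\omega^r$. Hence $A\subset\operatorname{supp}(\gamma\circ u)$, and in particular $A\subset\operatorname{supp}(u^r)$.

We show in Step 2 that every exponent of $u^j$, for $0\le j<r$, lies below an element of $A$. This gives the asserted inclusion. It also gives equality when $\deg\gamma=r$: both diagrams contain the downward closure of $A$, and outside that set $\gamma\circ u$ and $u^r$ have the same support.

**Step 2** *(Dominating the lower powers).* Let $Q$ be the convex hull of $\operatorname{supp}u$. Every exponent of $u^j$ with $j<r$ lies below $(r-1)x$ for some componentwise maximal point $x$ of $Q$.

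The cone generated by $Q-x$ is polyhedral and meets $[0,\infty)^2$ only at $0$. Separating it from the segment joining $(1,0)$ and $(0,1)$ gives $\omega\in(0,\infty)^2$ whose scalar product is maximized on $Q$ at $x$. Thus $x$ lies in the convex hull of $\operatorname{supp}u_\omega$.

If $u_\omega$ is a monomial, then $rx\in A$ dominates $(r-1)x$. Otherwise its exponents have the form $\alpha+iv$, $0\le i\le k$, with $v\in\mathbb Z^2$ and $k\ge1$. Denote the corresponding coefficients by $H_i$, where $H_0H_k\ne0$. Put

$$
H(t)=\sum_iH_it^i,\qquad G(t)=H(t)^r=\sum_iG_it^i.
$$

Then $r\alpha+iv\in A$ whenever $G_i\neq0$.

The identity $HG'=rH'G$ gives the classical recurrence

$$
nH_0G_n=\sum_{\ell=1}^k\big((r+1)\ell-n\big)H_\ell\,G_{n-\ell},
$$

where $G_i=0$ for $i<0$. So if $k$ consecutive coefficients with nonnegative indices vanish, all later coefficients vanish.

Write $x=\alpha+\xi v$ with $0\le\xi\le k$, and put $s=(r-1)\xi\le(r-1)k$. Since $G_{rk}\ne0$, there is an integer $i\in[s,s+k]$ with $G_i\neq0$. For this $i$,

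$$
(r\alpha+iv)-(r-1)x=\alpha+(i-s)v\in Q\subset[0,\infty)^2.
$$

Hence $r\alpha+iv\in A$ dominates $(r-1)x$.

**Step 3** *(The triangle).* Choose $z_0$ with $c=\partial u(z_0)\ne0$, which is possible because $u$ is real-valued and nonconstant. The space $\mathcal P(\Lambda(u^r))$ is affine-invariant, and it contains $\gamma\circ u$ whenever $\deg\gamma\le r$. It therefore contains

$$
\varepsilon^{-r}\big(u(z_0+\varepsilon z)-u(z_0)\big)^r\qquad\text{for all }\varepsilon>0.
$$

Being finite-dimensional, it also contains the limit $(cz+\bar c\bar z)^r$. The diagram of this limit is $T_r$. ∎
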